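\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Lm}{\mathcal{L}_{\mathrm{model}}}
\newcommand{\Lt}{\mathcal{L}_{\mathrm{true}}}
\newcommand{\Reg}{\mathrm{Regret}_T^{\mathrm{dec}}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\gI}{g^{\mathrm{IGT}}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Counting the Queue: A Short Proof of a Corrected\\ Regret Bound for IGT-OMD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
IGT-OMD is an algorithm of Amoh, Parker and Marrero for bilevel learning with delayed feedback. Their main theorem states an explicit regret inequality and deduces the rate $O(\sqrt{T\smax}+T\epsilon^2)$, where $\smax$ is the longest feedback queue and $\epsilon$ is the inner-solver error. We show that the theorem is false as printed, and give a short proof of a corrected version. The proof rests on \emph{queue counting}: a step contributes to the staleness of exactly those gradients that are outstanding when it is taken. It needs neither a transport lemma nor the original weak-coupling condition. With base step $c/\sqrt T$ for a constant $c$, and a buffer capped at the longest queue seen so far, it gives the claimed rate for every horizon and delay sequence. A refinement gives the rate for the original tuning and for a buffer capped in advance, once $T$ exceeds a power of $\smax$. It also recovers the printed inequality, with its constants, under an added bound on hypergradient sensitivity. Two scalar quadratic examples show that neither the horizon condition nor the sensitivity condition can be dropped.
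\end{abstract}

\section{Introduction}
When a forecast is used to plan orders or schedule resources, its cost becomes known only after the plan has been carried out. Training the forecaster on that cost is a bilevel problem with delay. An inner solver turns parameters $\theta$ into a decision $w$, and an outer method adjusts $\theta$ as the outcomes of old decisions arrive. Amoh, Parker and Marrero~\cite{amoh} proposed IGT-OMD for this problem, combining Implicit Gradient Transport (IGT) with Online Mirror Descent (OMD). This paper concerns their main result, Theorem~1 of~\cite{amoh}.

\textbf{The transport lemma: where the original proof fails.}\; Lemma~2 of~\cite{amoh} asserts that each update direction equals the current hypergradient, up to the inner error and a sum of squared steps. Before any feedback arrives, however, the direction and the steps are zero, while the hypergradient need not be. The theorem itself also fails (Section~\ref{sec:counter}), so it cannot be proved at its full printed strength.

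\textbf{Queue counting: what replaces it.}\; We compare the direction with the hypergradient \emph{multiplied by the number of arrivals}. The difference consists of inner bias, staleness and transport. Strong convexity absorbs the bias. Each step is charged once per queued gradient for staleness, and once per buffered gradient for transport. Summation by parts then removes the arrival weights.

\textbf{Contributions.}\; \textbf{(1)}~\emph{Short proof.} Four elementary steps give an explicit bound that yields the rate $O(\sqrt{T\smax}+T\epsilon^2)$ (Theorem~\ref{thm:main}(a)). \textbf{(2)}~\emph{Recovery of the printed claims.} Sharpening two estimates makes the step-dependent delay cost quadratic (Theorem~\ref{thm:main}(b)). Both original assertions follow under explicit conditions (Corollary~\ref{cor:main}). \textbf{(3)}~\emph{Counterexamples.} The original tuning can incur linear regret with $\epsilon=0$ and $\smax=T^{9/10}$, and the original coefficient of $T\epsilon^2$ can be too small by any factor (Section~\ref{sec:counter}).

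\subsection{Related Work}
Table~\ref{tab:related} lists the closest analyses. Charging staleness to the intervening steps is standard in delayed online learning~\cite{quanrud,joulani}. Our count is a weighted form of the identity between total delay and total queue length; see \cite[Remark~5]{koloskova} and \cite[Theorem~3.4]{ryabchenko}. The regret decomposition in~\cite{ryabchenko} concerns algorithms that stand still in rounds without feedback, whereas transport can move IGT-OMD in such rounds. With other step sizes, strongly convex single-level problems admit regret $O((1+\smax)\ln T)$~\cite{qiu,ryabchenko}, and we make no claim that the rate studied here is optimal.

Agarwal and Duchi~\cite{agarwal} showed that smoothness makes the delay cost of mirror descent quadratic in the step size. Theorem~\ref{thm:main}(b) is an analogue under a bound on queue length alone. Koloskova, Stich and Jaggi~\cite{koloskova} give queue-length bounds for unconstrained smooth problems. Our regularity lemma follows Ghadimi and Wang~\cite{ghadimi}, and the mirror-descent estimate is classical~\cite{beck}. Absorbing a gradient bias at the price of its square is also standard~\cite{ajalloeian}, and \cite{amoh} does so too. We prove these ingredients below, and use no result from~\cite{amoh} or from the original work on IGT~\cite{arnold}. We know of no other analysis of IGT-OMD.

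\begin{table}[t]
\centering
\caption{Settings of the closest analyses.}
\label{tab:related}
\small
\begin{tabular}{@{}llcc@{}}
\toprule
\textbf{Analysis} & \textbf{Delay measure} & \textbf{Constraints} & \textbf{Bilevel}\\
\midrule
Quanrud and Khashabi~\cite{quanrud} & Total delay & Yes & No\\
Qiu et al.~\cite{qiu}, Ryabchenko et al.~\cite{ryabchenko} & Queue length, total delay & Yes & No\\
Agarwal and Duchi~\cite{agarwal} & Second moment of delay & Yes & No\\
Koloskova et al.~\cite{koloskova} & Queue length & No & No\\
Ghadimi and Wang~\cite{ghadimi} & No delay & Yes & Yes\\
\midrule
Amoh et al.~\cite{amoh}, corrected here & Queue length & Yes & Yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}
We use the model of~\cite{amoh}, abbreviating $\epsilon_{\mathrm{inner}}$ to $\epsilon$.

\subsection{Decisions, Delays and Regret}
Let $\Theta\subset\R^p$ and $\mathcal W\subset\R^q$ be compact convex sets, and let $R>0$ be the Euclidean diameter of $\Theta$. An inner loss $\Lm$ and an outer loss $\Lt$, both the same in every round, define
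\[
w^*(\theta)=\argmin_{w\in\mathcal W}\Lm(w;\theta),\qquad
F(\theta)=\Lt(w^*(\theta);\theta),\qquad
\theta^*=\argmin_{\theta\in\Theta}F(\theta).
\]
In round $t$, the learner takes $K$ gradient steps of size $\eta_w$ on $\Lm(\cdot;\theta_t)$, starting at $w_{t-1}$, and plays the result $w_t\in\mathcal W$. Its regret is
\[
\Reg=\sum_{t=1}^T\Lt(w_t;\theta_t)-TF(\theta^*).
\]
Feedback on round $s$ arrives in round $s+d_s$, where $d_s\ge0$. The arrivals and the queue are
\[
A_t=\{s:s+d_s=t\},\qquad Q_t=\{s\le t:s+d_s>t\}.
\]
Put $\sigma_t=|Q_t|$, $\bar\sigma_t=\max_{k\le t}\sigma_k$ and $\smax=\bar\sigma_T\le T$, with $\sigma_0=\bar\sigma_0=0$.

\subsection{Approximate Hypergradients}
Write $H=\nabla^2_{ww}\Lm$ and $J=\nabla^2_{w\theta}\Lm$. The implicit-differentiation formula, evaluated at an arbitrary pair $(w,\theta)$, is
\[
h(w,\theta)=\nabla_\theta\Lt-J^\top H^{-1}\nabla_w\Lt .
\]
When $s\in A_t$, the learner computes the adjoint $v_s=H(w_s,\theta_t)^{-1}\nabla_w\Lt(w_s;\theta_t)$. Freezing $w_s$ and $v_s$ gives the function
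\[
g_s(\theta)=\nabla_\theta\Lt(w_s;\theta)-J(w_s,\theta)^\top v_s .
\]
In particular, $g_s(\theta_t)=h(w_s,\theta_t)$ in the round of arrival.

\section{IGT-OMD Algorithm}
Let $\psi$ be differentiable and $1$-strongly convex on $\Theta$. Denote its Bregman divergence by $D$, and let $D_\psi=\sup_{\Theta\times\Theta}D<\infty$. Given $\eta_0,\beta>0$, the algorithm of~\cite{amoh} keeps a buffer $\mathcal B_t$ of earlier arrivals, with $\mathcal B_1=\emptyset$, and performs the update
\begin{align}
\gI_t&=\sum_{s\in A_t}g_s(\theta_t)+\sum_{s\in\mathcal B_t}\bigl[g_s(\theta_t)-g_s(\theta_{t-1})\bigr],\label{eq:dir}\\
\theta_{t+1}&=\argmin_{\theta\in\Theta}\bigl\{\eta_t\ip{\gI_t}{\theta}+D(\theta,\theta_t)\bigr\},
\qquad \eta_t=\frac{\eta_0}{\sqrt{1+\beta\bar\sigma_t}}.\label{eq:omd}
\end{align}
It then adds $A_t$ to the buffer and evicts old entries until $|\mathcal B_{t+1}|\le b_t$.

\textbf{Buffer cap.}\; The pseudocode in~\cite{amoh} caps the buffer at $\smax$, but does not receive that number as an input. We treat both readings: the \emph{running cap} $b_t=\bar\sigma_t$, which can be computed online, and the \emph{fixed cap} $b_t=\smax$, which needs advance knowledge. Under constant delay they produce the same iterates.

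\begin{remark}[Transport on arrival]
The pseudocode can also be read as including $A_t$ in the second sum of~\eqref{eq:dir}, with $\theta_0=\theta_1$. Since $|A_{t+1}|\le\sigma_t+1$, Theorem~\ref{thm:main} covers that reading after replacing $b_t$ by $2b_t+1$. Only the constants in Corollary~\ref{cor:main} change.
\end{remark}

\section{Theoretical Analysis}
This section states the results. Appendix~\ref{app:proofs} contains their proofs.

\subsection{Assumptions}
We keep the numbering of~\cite{amoh}.
\begin{enumerate}[label=(A\arabic*),itemsep=1pt]
\item Both losses are $C^2$ near $\mathcal W\times\Theta$, and $\mu_wI\preceq H\preceq L_wI$ with $\mu_w>0$.
\item $\nabla_\theta\Lt$ is $L_\theta$-Lipschitz in $\theta$, and $\norm J\le L_{w\theta}$.
\item $\norm{w_t-w^*(\theta_t)}\le\epsilon$ and $\Lt(w_t;\theta_t)-F(\theta_t)\le\epsilon^2$ for all $t$.
\item The queue length never exceeds $\smax$.
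\item $J$ is $L_{w\theta}$-Lipschitz in each argument, and $H^{-1}$ is $(L_w/\mu_w^2)$-Lipschitz in $w$.
\item $\norm{\gI_t}\le G$ for all $t$, where $G>0$.
\item $F$ is $\mu_F$-strongly convex, where $\mu_F>0$.
\end{enumerate}
As is implicit in the adjoint formula of~\cite{amoh}, $w^*(\theta)$ is taken to be interior to $\mathcal W$. The point $\theta^*$ may lie on the boundary of $\Theta$. The original (A7) also requires $\rho:=C_0^2/\mu_F<1$, where $C_0=L_{w\theta}/\mu_w$. We assume this only when comparing with the printed inequality.

Let $\kappa$ be the Lipschitz constant of $h$ in $w$. Lemma~\ref{lem:reg} shows that $\kappa$ is finite, and supplies a constant $L\ge\mu_F$ such that $\nabla F$ and all $g_s$ are $L$-Lipschitz and
\begin{equation}\label{eq:arrival}
\norm{g_s(\theta_t)-\nabla F(\theta_t)}\le\kappa\epsilon+L\norm{\theta_t-\theta_s}\qquad(s\in A_t).
\end{equation}
Finally, put $\bar G=\max\{G,\max_\Theta\norm{\nabla F}\}$ and $C_\kappa=1+\kappa^2/(2\mu_F)$.

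\subsection{Convergence by Queue Counting}
We first ask what delay adds to the usual mirror-descent bound. The answer involves a start-up cost proportional to $\smax$ and the largest product of step size and buffer cap.

\begin{theorem}[Corrected regret bound]\label{thm:main}
Assume (A1)--(A7), and define
\[
N=\frac{D_\psi\sqrt{1+\beta\smax}}{\eta_0}+\frac{\eta_0G^2T}{2}+C_\kappa T\epsilon^2+\bar GR\smax,
\qquad \lambda=\bar G\max_{t\le T}\eta_tb_t .
\]
For every $\eta_0>0$, every delay sequence and either cap,
\begin{enumerate}[label=(\alph*)]
\item $\Reg\le N+(\bar G+2LR)\,T\lambda$;
\item $\Reg\le\bigl(\sqrt N+8L\lambda\sqrt{T/\mu_F}\bigr)^2$.
\end{enumerate}
\end{theorem}

With the running cap and $\eta_0=c/\sqrt T$, we have $T\lambda\le c\bar G\sqrt{T\smax/\beta}$. For constant $c$, part~(a) therefore already gives $O(\sqrt{T(1+\smax)}+T\epsilon^2)$. The coefficient of $T\epsilon^2$ does not depend on the delays. Part~(b) is needed only for the other cap, the original tuning and the printed constants.

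\subsection{Recovering the Printed Theorem}
We next ask how much of the original statement survives. With $C_\rho=(1-\rho)^{-1}$ and $L_F=L_\theta+L_{w\theta}^2/\mu_w$, Theorem~1 of~\cite{amoh} asserts that
\begin{equation}\label{eq:printed}
\Reg\le C_\rho\Biggl[\frac{2D_\psi\sqrt{1+\beta\smax}}{\eta_0}+\frac{\eta_0G^2T}{2}+2T\epsilon^2
+L_F\sum_{t=1}^T\sum_{k\in W_t}\norm{\theta_{k+1}-\theta_k}^2\Biggr],
\end{equation}
where $W_t=\{k\ge1:t-\sigma_t\le k<t\}$. For $\eta_0=c/\sqrt T$, it deduces
\begin{equation}\label{eq:rate}
\Reg=O\bigl(\sqrt{T\smax}+T\epsilon^2\bigr).
\end{equation}
Its proof takes $c$ to be a constant, while its statement takes $c$ to be $c_*=2D_\psi^{1/2}(1+\beta\smax)^{1/4}/G$. We cover both choices.

\begin{corollary}[Validity of the printed claims]\label{cor:main}
Assume (A1)--(A7), $\smax\ge1$ and $\eta_0=c/\sqrt T$. Let $j=1$ for the running cap or for constant delay, and $j=2$ otherwise.
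\begin{enumerate}[label=(\alph*)]
\item For constant $c>0$, the rate~\eqref{eq:rate} holds when $T\ge\smax^{2j-1}$. This is no restriction if $j=1$.
\item For $c=c_*$, the rate~\eqref{eq:rate} holds when $T\ge\smax^{2j}$.
\item Suppose that $\rho<1$ and $C_\kappa<2C_\rho$. For either choice of $c$, there is a constant $C$ such that \eqref{eq:printed} holds, even without its last sum, when $T\ge C\smax^{2j+1/2}$.
\end{enumerate}
The constants depend only on $L,\kappa,\mu_F,G,\bar G,R,D_\psi,\beta$, on $c$ when it is constant, and on $\rho$ in~(c).
\end{corollary}

Thus, for bounded queues and $T\to\infty$, the claimed rate is correct for both caps and both tunings. The condition $C_\kappa<2C_\rho$ holds whenever $\kappa\le C_0$, since then $C_\kappa\le1+\rho/2$. The original proof treats $C_0$ as the sensitivity of the hypergradient to inner error. That does not follow from the assumptions, because $\kappa$ involves the outer loss and $C_0$ does not.

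\section{Counterexamples}\label{sec:counter}
Two exact calculations explain the added conditions. Both use $\Theta=[-1,1]$, $\mathcal W=[-2,2]$, $\psi(\theta)=\theta^2/2$, any fixed $\beta>0$ and constant delay. Both satisfy (A1)--(A7) and $\rho<1$, with $F(\theta)=\theta^2$ and $D_\psi=\mu_F=G=\bar G=2$.

\subsection{Long Queues}
\textbf{Setup.}\; Take $\Lm=(w-\theta)^2/2$, $\Lt=w^2$, $K=\eta_w=1$, $\theta_1=1$ and delay $d$ with $1\le d\le T$. Then $w_t=\theta_t$, $\epsilon=0$, $\smax=d$ and $\rho=1/2$. Also $C_\kappa=2<2C_\rho$, so the sensitivity condition holds. Each $g_s$ is the constant $2\theta_s$, so transport vanishes. With $c=c_*$, the iterates are $\theta_1=\dots=\theta_{d+1}=1$ and
\[
\theta_{t+1}=\Pi_{[-1,1]}(\theta_t-2\eta\theta_{t-d})\quad(t>d),
\qquad \eta=\sqrt{2/T}\,(1+\beta d)^{-1/4},
\]
where $\Pi$ denotes projection.

\textbf{Results.}\; The double sum in~\eqref{eq:printed} is at most $4Td\eta^2=O(\sqrt d)$, so the right side of~\eqref{eq:printed} is $O(\sqrt T\,d^{1/4})$. The first $d$ rounds alone cost $d$. Hence \eqref{eq:printed} fails once $d$ exceeds a large constant times $T^{2/3}$.

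The rate~\eqref{eq:rate} also fails for this tuning. Let $n=\lceil1/\eta\rceil$, and suppose that $\theta_t=\xi\in\{-1,1\}$ throughout an integer interval $[a,b]$ with $b\ge a+n$. Each update in $[a+d,b+d]$ moves the iterate by $2\eta$ toward $-\xi$, stopping when it gets there. Thus $\theta_t=-\xi$ throughout $[a+d+n,b+d]$.

Now take $T=k^{10}$ and $d=k^9$ for a large integer $k$, so that $n=O(k^{29/4})$ and $kn<d$. Induction from $[1,d]$ gives $|\theta_t|=1$ on the disjoint intervals $[1+i(d+n),(i+1)d]$ for $0\le i<k$. Therefore
\[
\Reg\ge\sum_{i=0}^{k-1}(d-in)\ge T-k^2n=(1-o(1))\,T,
\]
whereas $\sqrt{T\smax}=T^{19/20}$.

\subsection{Sensitive Hypergradients}
\textbf{Setup.}\; Fix $a>1$ and $\epsilon=1/(2a)$. Take unit delay and
\[
\Lm=w^2/2,\qquad \Lt=(\theta-aw)^2+(1+a^2)w^2 .
\]
Here $w^*=0$, $\rho=0$, $\kappa=2a$ and $C_\kappa=1+a^2$. Choose $w_0=\epsilon$, $\theta_1=a\epsilon$ and $K=\eta_w=2$. Each inner step changes the sign of $w$, so $w_t=\epsilon$ for all $t$. Since $g_s(\theta)=2(\theta-a\epsilon)$, the outer iterate never moves. The excess loss in (A3) is exactly $\epsilon^2$.

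\textbf{Results.}\; The regret equals $(1+a^2)T\epsilon^2=C_\kappa T\epsilon^2$. For $\eta_0=c/\sqrt T$, the right side of~\eqref{eq:printed} is $2T\epsilon^2+O(\sqrt T)$, so \eqref{eq:printed} fails for all large $T$. The coefficient $C_\kappa$ in Theorem~\ref{thm:main} is attained. Letting $a\downarrow1$ shows that the factor $2$ in the condition $C_\kappa<2C_\rho$ cannot be increased. At any given $T$ where \eqref{eq:printed} fails, continuity preserves the failure if $\eta_w$ is slightly decreased and $\epsilon$ slightly increased. It therefore also occurs with a strictly contracting inner solver.

\section{Conclusion}
The regret rate of IGT-OMD follows from the mirror-descent inequality, strong convexity and a count of outstanding gradients. Transport enters the proof only as a Lipschitz perturbation. The bounds remain valid with an empty buffer, so they do not by themselves show a benefit from transport.

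\textbf{Limitations and Future Work.}\; We prove a corrected theorem, since the printed one is false. Corollary~\ref{cor:main}(b) and~(c) need some horizon condition, but we do not claim that our exponents are optimal. For example, take constant delay, $c=c_*$ and $C_\kappa<2C_\rho$. Then \eqref{eq:printed} is proved for $\smax$ up to order $T^{2/5}$ and can fail at order $T^{2/3}$. We also leave open whether Corollary~\ref{cor:main}(a) needs any horizon condition for the fixed cap with variable delays.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}(a) (Queue Counting)}

\paragraph{Supporting lemma: regularity.}
We first check that the assumptions provide the constants $\kappa$ and $L$.

\begin{lemma}[Lipschitz hypergradients]\label{lem:reg}
The map $h$ is Lipschitz on $\mathcal W\times\Theta$. There is $L\ge\mu_F$, depending only on the losses and their domain, such that $\nabla F$ and all $g_s$ are $L$-Lipschitz and \eqref{eq:arrival} holds.
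\end{lemma}
\begin{proof}
By (A1), (A2), (A5) and compactness, the maps $\nabla\Lt$ and $J$ are bounded and Lipschitz, and $H^{-1}$ is bounded and Lipschitz in $w$. The map $\theta\mapsto\nabla_w\Lm(w+v;\theta)-\nabla_w\Lm(w;\theta)$ has Jacobian $J(w+v,\theta)-J(w,\theta)$, so it is $L_{w\theta}\norm v$-Lipschitz. Dividing by $\norm v$ and letting $v\to0$ shows that $H$, and hence $H^{-1}$, is Lipschitz in $\theta$. Thus $h$ is Lipschitz.

Differentiating $\nabla_w\Lm(w^*(\theta);\theta)=0$ shows that $w^*$ has Jacobian $-H^{-1}J$. Hence $w^*$ is $C_0$-Lipschitz, and $\nabla F(\theta)=h(w^*(\theta),\theta)$ is Lipschitz. The adjoints are uniformly bounded, so the $g_s$ share a Lipschitz constant. Finally, for $s\in A_t$,
\[
\norm{g_s(\theta_t)-\nabla F(\theta_t)}\le\kappa\norm{w_s-w^*(\theta_t)}\le\kappa\epsilon+\kappa C_0\norm{\theta_t-\theta_s}.\qedhere
\]
\end{proof}

\paragraph{Main proof.}
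Sums over $t$ run from $1$ to $T$ unless indicated otherwise. Write
\begin{gather*}
x_t=\theta_t-\theta^*,\qquad r_t=\norm{x_t},\qquad f_t=F(\theta_t)-F(\theta^*),\qquad \Delta_t=\theta_{t+1}-\theta_t,\\
n_t=|A_t|=1+\sigma_{t-1}-\sigma_t,\qquad e_t=\gI_t-n_t\nabla F(\theta_t).
\end{gather*}
Then $0\le f_t\le\bar GR$, $\sum_tn_t\le T$ and $\sigma_t\le\bar\sigma_t\le b_t$. By (A3), the regret is at most $V:=\sum_tf_t+T\epsilon^2$.

\textbf{Step 1 (mirror descent).}\; The optimality condition for~\eqref{eq:omd} says that, for all $\theta\in\Theta$,
\[
\eta_t\ip{\gI_t}{\theta_{t+1}-\theta}\le D(\theta,\theta_t)-D(\theta,\theta_{t+1})-D(\theta_{t+1},\theta_t).
\]
At $\theta=\theta_t$, the right side is at most $-\norm{\Delta_t}^2$. Consequently,
\begin{equation}\label{eq:step}
\ip{\gI_t}{\Delta_t}\le0,\qquad\norm{\Delta_t}\le\eta_t\norm{\gI_t},\qquad b_t\norm{\Delta_t}\le\lambda .
\end{equation}
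At $\theta=\theta^*$, add the inequality $-\eta_t\ip{\gI_t}{\Delta_t}\le\eta_t^2G^2/2+D(\theta_{t+1},\theta_t)$, divide by $\eta_t$ and sum. Since $\eta_t$ is nonincreasing,
\begin{equation}\label{eq:M}
\sum_t\ip{\gI_t}{x_t}\le M:=\frac{D_\psi}{\eta_T}+\frac{\eta_0G^2T}{2}.
\end{equation}
In this notation, $N=M+C_\kappa T\epsilon^2+\bar GR\smax$.

\textbf{Step 2 (count the queue).}\; Step $k$ lies between round $s$ and the arrival of its feedback exactly when $s\in Q_k$. For any vectors $y_1,\dots,y_T$, the triangle inequality therefore gives
\begin{equation}\label{eq:count}
\sum_t\sum_{s\in A_t}\norm{y_t-y_s}\le\sum_{k<T}\sigma_k\norm{y_{k+1}-y_k}.
\end{equation}
The transport sum in~\eqref{eq:dir} is empty for $t=1$, and otherwise has norm at most $Lb_{t-1}\norm{\Delta_{t-1}}\le L\lambda$. Put $u_t=L\lambda+L\sum_{s\in A_t}\norm{\theta_t-\theta_s}$. By~\eqref{eq:arrival}, and by~\eqref{eq:count} with $y_t=\theta_t$,
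\begin{equation}\label{eq:error}
\norm{e_t}\le n_t\kappa\epsilon+u_t,\qquad\sum_tu_t\le2LT\lambda .
\end{equation}

\textbf{Step 3 (absorb the bias).}\; Strong convexity and the inequality $\kappa\epsilon r-\mu_Fr^2/2\le\kappa^2\epsilon^2/(2\mu_F)$ give
\[
n_tf_t\le\ip{\gI_t-e_t}{x_t}-\frac{n_t\mu_F}{2}r_t^2
\le\ip{\gI_t}{x_t}+\frac{n_t\kappa^2\epsilon^2}{2\mu_F}+r_tu_t .
\]
Sum over $t$, and use~\eqref{eq:M} and $1-n_t=\sigma_t-\sigma_{t-1}$:
\begin{equation}\label{eq:master}
V\le M+C_\kappa T\epsilon^2+\underbrace{\sum_tr_tu_t}_{E}+\underbrace{\sum_t(\sigma_t-\sigma_{t-1})f_t}_{U}.
\end{equation}

\textbf{Step 4 (sum by parts).}\; By~\eqref{eq:error}, $E\le2LRT\lambda$. Since $F$ is $\bar G$-Lipschitz, \eqref{eq:step} gives
\[
U=\sigma_Tf_T+\sum_{t<T}\sigma_t(f_t-f_{t+1})\le\bar GR\smax+\bar GT\lambda .
\]
Substituting both bounds in~\eqref{eq:master} proves part~(a).\qed

\subsection{Proof of Theorem~\ref{thm:main}(b) (Quadratic Delay Cost)}
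We keep~\eqref{eq:master} and improve the bounds on $E$ and $U$. Put $z=L\lambda\sqrt{2T/\mu_F}$.

\textbf{Step 1 (bound $E$).}\; Let $y_t=r_tx_t$. We need two elementary estimates for the map $x\mapsto\norm xx$, of a kind familiar from the $p$-Laplacian. In the identity
\[
y_t-y_s=r_t(\theta_t-\theta_s)+(r_t-r_s)x_s,
\]
the last term has norm $|r_t-r_s|r_s$. This is at most $|r_t^2-r_s^2|\le\norm{y_t-y_s}$, and also at most $r_s\norm{\theta_t-\theta_s}$. Hence
\[
\tfrac12r_t\norm{\theta_t-\theta_s}\le\norm{y_t-y_s}\le(r_t+r_s)\norm{\theta_t-\theta_s}.
\]
Applying~\eqref{eq:count} to these $y_t$ yields
\[
E\le L\lambda\sum_tr_t+2L\lambda\sum_{k<T}(r_k+r_{k+1})\le5L\lambda\sum_tr_t\le5z\sqrt V.
\]
The last inequality uses Cauchy--Schwarz and $\mu_Fr_t^2/2\le f_t$.

\textbf{Step 2 (bound $U$).}\; In every round,
\[
\ip{\nabla F(\theta_t)}{\Delta_t}\le\eta_t\bar G\norm{e_t}.
\]
Indeed, if $n_t\ge1$, then \eqref{eq:step} gives $n_t\ip{\nabla F(\theta_t)}{\Delta_t}\le-\ip{e_t}{\Delta_t}\le\eta_tG\norm{e_t}$. If $n_t=0$, then $\gI_t=e_t$, so $\norm{\Delta_t}\le\eta_t\norm{e_t}$. By smoothness, it follows that
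\[
f_{t+1}-f_t\le\eta_t\bar G\norm{e_t}+\tfrac L2\norm{\Delta_t}^2 .
\]
The number $m_t=\bar\sigma_t-\sigma_t$ is an integer in $[0,b_t]$. Thus $m_t\eta_t\bar G\le\lambda$ and $m_t\norm{\Delta_t}^2\le\lambda^2$. Summation by parts and~\eqref{eq:error} give
\begin{align*}
U&=\sum_t(\bar\sigma_t-\bar\sigma_{t-1})f_t-m_Tf_T+\sum_{t<T}m_t(f_{t+1}-f_t)\\
&\le\bar GR\smax+\lambda\sum_t\norm{e_t}+\tfrac12LT\lambda^2\\
&\le\bar GR\smax+T\lambda\kappa\epsilon+\tfrac52LT\lambda^2
\;\le\;\bar GR\smax+z\sqrt N+\tfrac54z^2 .
\end{align*}
The last inequality uses $T\kappa^2\epsilon^2\le2\mu_FN$ and $\mu_F\le L$.

\textbf{Step 3 (combine).}\; Now \eqref{eq:master} gives $V\le N+5z\sqrt V+z\sqrt N+\frac54z^2$. Completing the square,
\[
\bigl(\sqrt V-\tfrac52z\bigr)^2\le N+z\sqrt N+\tfrac{15}2z^2\le(\sqrt N+3z)^2 .
\]
Therefore $\sqrt V\le\sqrt N+\frac{11}2z\le\sqrt N+8L\lambda\sqrt{T/\mu_F}$.\qed

\subsection{Proof of Corollary~\ref{cor:main} (Printed Claims)}
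Write $\sigma=\smax$. The running cap gives $\lambda\le\bar G\eta_0\sqrt{\sigma/\beta}$, and the fixed cap gives $\lambda\le\bar G\eta_0\sigma$. Under constant delay we may use the running cap, since the iterates agree. In all cases, $T\lambda^2=O(c^2\sigma^j)$.

\textbf{Parts (a) and (b).}\; For either choice of $c$, we have $N=O(\sqrt{T\sigma}+T\epsilon^2)$, because $1\le\sigma\le T$. Theorem~\ref{thm:main}(b) bounds the regret by $2N+O(c^2\sigma^j)$. For constant $c$, it remains to note that $\sigma^j\le\sqrt{T\sigma}$ when $T\ge\sigma^{2j-1}$. For $c=c_*$, we have $c^2=O(\sqrt\sigma)$, and $\sigma^{j+1/2}\le\sqrt{T\sigma}$ when $T\ge\sigma^{2j}$.

\textbf{Part (c).}\; Put $P=D_\psi/\eta_T$ and $X=M+C_\kappa T\epsilon^2$. The ratio
\[
\frac MP=1+\frac{c^2G^2}{2D_\psi\sqrt{1+\beta\sigma}}
\]
is bounded for constant $c$, and equals $3$ for $c=c_*$. Without its last sum, the right side of~\eqref{eq:printed} is at least $M+P+2C_\rho T\epsilon^2$. Since $C_\kappa<2C_\rho$, this is at least $(1+\delta)X$ for a constant $\delta>0$.

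Theorem~\ref{thm:main}(b) gives $\Reg\le(\sqrt X+\sqrt Y)^2$ with $Y=O(\sigma+T\lambda^2)=O(\sigma^{j+1/2})$. By the arithmetic--geometric mean inequality, $X\ge M\ge G\sqrt{2D_\psi T}\,(\beta\sigma)^{1/4}$. Hence $Y/X=O(C^{-1/2})$ when $T\ge C\sigma^{2j+1/2}$. For large enough $C$, we conclude that $\Reg\le(1+\delta)X$.\qed

\end{document}
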